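# LIMIT LAWS FOR ANALYTIC SAMPLE-AVERAGE APPROXIMATION AND THE PILOT LENGTH FOR NON-LINEAR CONTROL VARIATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A non-linear control variate is fitted on a pilot run and then used in a production run. Kim and Henderson conjectured that, in regenerative steady-state simulation, the best pilot length has the order of the square root of the budget. We settle this for controls that are analytic on a compact subanalytic parameter set, assuming eighth cycle moments and an optimal control that is unique as a function and leaves positive variance. With expected asymptotic variance as the criterion, the conjecture holds exactly when a certain exponent equals $1/2$, and every rational power of the budget in $[1/2,2/3)$ occurs.

We also prove a limit theorem for general sample-average approximation over such parameter sets. The integrands are analytic with a square-integrable envelope, the objective is continuous and subanalytic, the constraints are closed and subanalytic, and ties are broken lexicographically. Then every subanalytic function of the solution either vanishes with probability tending to one, or has a nonzero limit in distribution after scaling by a rational power of the sample size. This needs no unique optimum, curvature condition or constraint qualification.

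## 1 INTRODUCTION

This paper asks how much of a simulation budget should be spent on tuning a control variate, and develops the limit theory that the question calls for. We start with the regular case.

Suppose that a control with parameter $\theta$ gives the variance constant $\sigma^2(\theta)$. A pilot run of length $m$ yields an estimate of this function, whose minimizer $\theta_m$ is used for the rest of a budget $c$. If $\sigma^2$ has a unique interior minimizer with positive definite Hessian, then $\sigma^2(\theta_m)$ typically exceeds the minimum by order $1/m$. The pilot consumes a fraction of order $m/c$ of the budget, so the two losses balance when $m$ has order $\sqrt c$. Kim and Henderson (2007a) argued for this rule in finite-horizon simulation. Kim and Henderson (2007b) extended their method to regenerative processes and conjectured that the rule carries over.

Non-linear families are often not regular. The first example in Kim and Henderson (2007b) uses the trial function $x\exp\{\theta(1)(x-\theta(2))^2+\theta(3)\}$, which does not depend on $\theta(2)$ at the optimal value $\theta(1)=0$. In general the minimizers can form a singular set, and the variance can be flat to different orders in different directions. It is then unclear whether the fitted parameter has any exact rate of convergence.

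We show that analyticity is enough to produce a rate. Throughout, the random functions extend holomorphically to a fixed complex neighborhood of a compact subanalytic parameter set. There are two main results.

Theorem 2 concerns sample-average approximation (SAA) in general. It allows any continuous subanalytic objective and closed subanalytic constraints built from averages of such functions with square-integrable envelopes. With lexicographic tie-breaking, each subanalytic function of the solution is either zero with probability tending to one, or has a nonzero limit law at a rate $m^{-\gamma}$ with $\gamma$ rational. This covers the error in the solution, the error in the optimal value, and the optimality gap.

Theorem 8 concerns the budget. Assume eighth cycle moments, positive minimal variance, and that all optimal parameters give the same control. Let $a$ be the largest exponent for which the noise in the estimated excess variance is bounded by a multiple of the $a$th power of the true excess variance. If $a\le1/2$, the pilot length that minimizes expected asymptotic variance is asymptotic to an explicit multiple of
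$$c^{(2-2a)/(3-2a)}.$$
If $a>1/2$, it is $o(\sqrt c)$. Pilots much longer than $\sqrt c$ can be optimal for an open set of cost functions when cycles are 1-dependent. When cycles are independent, an arbitrarily small change in the cost removes this behavior.

Limit laws for SAA solutions are classically obtained under second-order or related regularity conditions (Shapiro 1989, King and Rockafellar 1993). Shapiro (1991) gives the first-order law of the optimal value without uniqueness. Degenerate problems have been treated when a particular local expansion is assumed (Radchenko 2008, Eltzner and Huckemann 2019), and Drton (2009) treats likelihood ratios at singular points of semialgebraic models.

The closest general theory is that of Watanabe (2009), from whom we take the idea of replacing regularity by analyticity. In our notation that theory requires $a\ge1/2$, and Watanabe (2010) gives an example with a slower rate when this fails. The exponent $a$ is a version of the margin exponent used to bound excess risk (Mammen and Tsybakov 1999, Koltchinskii 2006). Upper bounds on the excess variance of fitted control variates appear in Belomestny et al. (2020, 2022). When the noise spans a finite-dimensional space, Theorem 2 can be deduced from Puiseux expansions with parameters (Pawłucki 1984). The main new step here, Lemma 3, removes that restriction.

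Section 2 expands the regenerative variance estimator, and Section 3 proves the general limit theorem. Section 4 studies the optimality gap, and Section 5 divides the budget. Examples and conclusions follow in Sections 6 and 7.

## 2 THE VARIANCE FUNCTION AND ITS ESTIMATOR

Let $X=(X_i:i\ge0)$ have regeneration times $0=T(0)<T(1)<\cdots$ whose cycles form a stationary 1-dependent sequence. We extend this sequence to all integer indices. Put $\tau_k=T(k)-T(k-1)$ and $l(m)=\max\{k:T(k)\le m\}$.

The cost $f$ has steady-state mean $\alpha$, and the controls $h(\cdot;\theta)$, $\theta\in\Theta\subset\mathbb R^p$, have steady-state mean 0. Define
$$Z_k(\theta)=\sum_{i=T(k-1)}^{T(k)-1}[f(X_i)+h(X_i;\theta)-\alpha],\qquad Y_k=Z_k^2+2Z_kZ_{k+1},\qquad \sigma^2=\frac{EY_1}{E\tau_1}.$$
With $\Delta(\theta)=m^{-1}\sum_{i=0}^{m-1}[f(X_i)+h(X_i;\theta)-\alpha]$, the estimator of Kim and Henderson (2007b) is
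$$\sigma_m^2=\frac1m\sum_{k=1}^{l(m)-1}\big[(Z_k-\Delta\tau_k)^2+2(Z_k-\Delta\tau_k)(Z_{k+1}-\Delta\tau_{k+1})\big].\tag{1}$$
The unknown $\alpha$ cancels in (1). Let $\theta_m$ be any measurable global minimizer of $\sigma_m^2$ on $\Theta$. Let $\sigma_*^2$ be the minimum of $\sigma^2$ and $\Theta^*$ its set of minimizers.

We call a set *definable* if it is globally subanalytic, which is what "subanalytic" means throughout. These sets are generated by Boolean operations, products and projections from semialgebraic sets and from graphs of analytic functions restricted to closed cubes inside their domains. A map is definable if its graph is.

**Assumption A1** The set $\Theta$ is nonempty, compact and definable. For some $r_0>0$ and all $x$, the function $h(x;\cdot)$ is holomorphic on $U=\{z\in\mathbb C^p:\operatorname{dist}(z,\Theta)<r_0\}$ and real at real points. Also $EZ_1=0$ on $U$.

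**Assumption A2** We have $EW_1^8<\infty$, where $W_k=\sum_{i=T(k-1)}^{T(k)-1}[1+|f(X_i)|+\sup_U|h(X_i;\cdot)|]$.

Some results also use the next assumption. It allows $\Theta^*$ to be infinite and singular.

**Assumption A3** For all $i$ and all $\theta,\theta'\in\Theta^*$, $h(X_i;\theta)=h(X_i;\theta')$ a.s.

Let $\mathbb A$ be the separable real Hilbert space of square-integrable holomorphic functions on $U$ that are real at real points. By Cauchy's estimates, $\|g\|$ controls $g$ and its derivatives on compact subsets of $U$. For the same reason, the vector representing $g\mapsto\partial^\nu g(\theta)$ is locally a norm-convergent power series in the real variable $\theta$.

A centered Gaussian element $G$ of a separable Hilbert space can be written as $\sum_i\xi_i\phi_i$, with orthonormal $\phi_i$ and independent nondegenerate normal $\xi_i$. Its *support* $\mathcal H$ is the closed span of the $\phi_i$. For nonzero $v\in\mathcal H$, the variable $\langle G,v\rangle$ has positive variance. The letter $C$ denotes constants that may change from line to line.

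Set
$$B_k=2(Z_k\tau_k+Z_k\tau_{k+1}+Z_{k+1}\tau_k),\qquad \bar B=\frac{EB_1}{E\tau_1},\qquad I_k=Y_k-\sigma^2\tau_k-\bar BZ_k.$$
Under A1 and A2, the $I_k$ form a centered stationary 2-dependent sequence in $\mathbb A$ with finite fourth moment. Let $G$ be centered Gaussian with covariance $(E\tau_1)^{-1}\sum_{|j|\le2}E[I_0\otimes I_j]$, and let $\mathcal H$ be its support.

**Proposition 1.** *Assume A1 and A2. Then*
$$\sigma_m^2=\sigma^2+m^{-1/2}G_m+m^{-1}R_m,$$
*where $G_m\in\mathcal H$, $G_m\Rightarrow G$ and $\sup_mE\|G_m\|^4<\infty$. The supremum norm and Lipschitz constant of $R_m$ on $\Theta$ are bounded in $L^{3/2}$.*

*Moreover, $\theta_m$ minimizes $\sigma^2+m^{-1/2}G_m$ up to an error $\eta_m$ with $E\eta_m=O(1/m)$. If A3 also holds, then every $g\in\mathcal H$ is constant on $\Theta^*$, and $E\eta_m=o(1/m)$.*

*Proof.* We use two estimates. First, the partial sums $S_n$ of a centered stationary 2-dependent sequence in $\mathbb A$ with $q\ge2$ moments satisfy
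$$E\max_{n\le m}\|S_n\|^q\le Cm^{q/2}.\tag{2}$$
To see this, split the sum into three i.i.d. sums and apply the Doob and Marcinkiewicz–Zygmund inequalities. Second, if $\zeta_k\ge0$ is jointly stationary with the cycles, then
$$E\zeta_{l(m)+1}=E\big[\zeta_1\,\#\{k\ge0:m-\tau_1<\tau_0+\dots+\tau_{1-k}\le m\}\big]\le E\tau_1\zeta_1,\tag{3}$$
because the sums being counted are distinct integers.

Put $n=\max(l(m)-1,0)$, $r=m-T(n)$ and $Q=m\Delta-\sum_{k=1}^nZ_k$. Expanding (1) gives
$$m(\sigma_m^2-\sigma^2)-\sum_{k=1}^nI_k=-\sigma^2r-\bar BQ+\Delta\bar Br-\Delta\sum_{k=1}^n(B_k-\bar B\tau_k)+\Delta^2\sum_{k=1}^n(\tau_k^2+2\tau_k\tau_{k+1}).$$
Measure functions by their supremum on the complex $r_0/2$-neighborhood of $\Theta$, which also controls Lipschitz constants on $\Theta$. Both $r$ and $Q$ are bounded by $C(W_{l(m)}+W_{l(m)+1})$, so they are bounded in $L^7$ by (3). By (2), $\sqrt m\Delta$ is bounded in $L^7$ and $m^{-1/2}\sum_{k\le n}(B_k-\bar B\tau_k)$ is bounded in $L^4$. The last sum, divided by $m$, is bounded in $L^4$. Hölder's inequality now bounds the right side in $L^{3/2}$.

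Let $\Pi$ be the orthogonal projection onto $\mathcal H$, and put $G_m=m^{-1/2}\sum_{k=1}^n\Pi I_k$. The central limit theorem for finitely dependent Hilbert-valued sequences gives $G_m\Rightarrow G$. The random index is handled by (2) and $n/m\to1/E\tau_1$. The fourth moment bound also follows from (2).

The sequence $I_k-\Pi I_k$ is 2-dependent with zero long-run covariance, so its partial sums are bounded in $L^2$. It therefore equals $A_k-A_{k-1}$ for a jointly stationary square-integrable sequence $A_k$ (Browder 1958). By (3) and Hölder's inequality, $A_n-A_0$ is bounded in $L^{3/2}$. This proves the claims about $R_m$.

If $\tilde\theta_m$ minimizes $\sigma^2+m^{-1/2}G_m$, then $m\eta_m\le R_m(\tilde\theta_m)-R_m(\theta_m)$, so $E\eta_m=O(1/m)$. Under A3, both $\sigma_m^2$ and $I_k$ are a.s. constant on $\Theta^*$. Hence so are the elements of $\mathcal H$, and so is $R_m$. The distances from $\theta_m$ and $\tilde\theta_m$ to $\Theta^*$ are bounded and tend to 0 in probability. The Lipschitz bound and Hölder's inequality then give $mE\eta_m\to0$. ∎

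## 3 LIMIT LAWS FOR SAMPLE-AVERAGE APPROXIMATION

This section treats a general problem and retains only $\Theta$, $U$ and $\mathbb A$ from Section 2.

**Assumption B1** We observe $\mu_m=\mu+m^{-1/2}G_m$, where $\mu\in\mathbb A^k$. The $G_m$ converge in distribution to a centered Gaussian element $G$ of $\mathbb A^k$ and take values in its support $\mathcal H$.

This holds when $\mu_m$ is an average of $m$ i.i.d. random functions that are holomorphic on $U$, real at real points, and have square-integrable supremum. Indeed, the Hilbert-space central limit theorem applies, and a centered summand is a.s. orthogonal to the kernel of its covariance.

**Assumption B2** The set $\mathcal D\subset\Theta\times\mathbb R^k$ is closed and definable. The functions $\Phi_1,\dots,\Phi_M$ on $\mathcal D$ are continuous and definable, and the last $p$ of them are the coordinates of $\theta$.

Consider
$$\mathscr P_m:\quad\min_\theta\ \Phi_1(\theta,\mu_m(\theta))\quad\text{subject to}\quad(\theta,\mu_m(\theta))\in\mathcal D.$$
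We break ties by minimizing $\Phi_2,\dots,\Phi_M$ in turn. This selects a single solution $\hat\theta_m$ whenever $\mathscr P_m$ is feasible.

**Theorem 2.** *Assume B1 and B2, and let $\Psi:\mathcal D\to\mathbb R^d$ be definable. Put $\Psi_m=\Psi(\hat\theta_m,\mu_m(\hat\theta_m))$, with $\Psi_m=0$ if $\mathscr P_m$ is infeasible. Then either $P(\Psi_m=0)\to1$, or there is a rational $\gamma$ such that*
$$m^\gamma\Psi_m\Rightarrow\Lambda,$$
*where $\Lambda$ is a finite random vector with $P(\Lambda\ne0)>0$.*

**Remark 1.** Take $\Psi=\theta-\theta^*$. A consistent solution is then either exactly $\theta^*$ with probability tending to one, or has a nonzero limit law with $\gamma>0$. Infinite differentiability would not suffice. If $F'(\theta)=\operatorname{sign}(\theta)e^{-1/|\theta|}$ and $\bar\xi_m$ is an average of standard normals, then the minimizer of $F(\theta)+\theta\bar\xi_m$ on $[-1,1]$ has size asymptotic to $2/\log m$.

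The proof uses the following facts about definable sets (van den Dries 1986, Miller 1994, van den Dries and Miller 1996).

- **(D1)** Sets and maps described by first-order conditions on definable data are definable. One can definably choose a point from each nonempty member of a definable family. In a definable family of subsets of $\mathbb R$, the number of boundary points is bounded. In a definable family of finite sets, the cardinality is bounded.
- **(D2)** A definable set has a finite partition into cells on which finitely many given definable functions are analytic. A cell is a connected analytic manifold that a coordinate projection identifies with an open subset of a Euclidean space. Its fibers over the first coordinate are cells with a common such projection. Also $\dim(\bar A\setminus A)<\dim A$ for nonempty definable $A$.
- **(D3)** Near $0$, a definable function of $\epsilon>0$ is a convergent Laurent series in some $\epsilon^{1/N}$ with finitely many negative powers. So it vanishes near 0 or is asymptotic to $\beta\epsilon^q$ with $\beta\neq0$ and $q$ rational. Only finitely many exponents $q$ occur in a definable family.

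We also need a consequence of (D2).

- **(D4)** Let $y$ be a definable map on $(0,\epsilon_0)\times A$, where $A\subset\mathbb R^r$. For Lebesgue-almost every $\xi_0\in A$, there is $\delta>0$ such that the closed ball $B(\xi_0,\delta)$ lies in $A$ and $y$ is continuous on $(0,\delta)\times B(\xi_0,\delta)$.

To see this, decompose $(0,\epsilon_0)\times\mathbb R^r$ compatibly with $A$ and $y$. The non-open cells have dimension at most $r$, so their closures meet $\{\epsilon=0\}$ in dimension less than $r$. Away from that set, a small product neighborhood lies in one open cell.

For fixed $g$, (D3) gives an expansion of the solution with data $\mu+\epsilon g$. The difficulty is to show that the expansion survives when $g$ is perturbed in the infinite-dimensional space $\mathcal H$. We first describe the conditions on $g$ that will arise.

Call a map $w$ from a definable set to $\mathcal H$ *tame* if
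$$\langle g,w(z)\rangle=\sum_ic_i(z)\,\partial^{\nu_i}g_{j_i}(\theta_i(z))\qquad(g\in\mathcal H),\tag{4}$$
where the sum is finite, the $c_i$ and $\theta_i$ are definable, and the $\theta_i$ take values in $\Theta$. For fixed $g$, (4) is definable in $z$. Inner products $\langle w(z),w'(z')\rangle$ of tame maps are definable, because the representing vectors are analytic. Hence Gram–Schmidt orthonormalization preserves tameness, as does differentiation on suitable cells.

By (D3), a tame map of one variable $\epsilon$ is, near 0, an $\mathcal H$-valued Laurent series in some $\epsilon^{1/N}$ with finitely many negative powers. Therefore *a bounded tame map of $\epsilon$ converges in norm as $\epsilon\downarrow0$*.

A *system* $\mathsf S$ consists of a definable set $\mathcal Z\subset(0,\infty)\times\mathbb R^n$ and finitely many tame maps $w_i$ and definable functions $b_i$ on $\mathcal Z$. Its solution set is
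$$\mathsf S(\epsilon,g)=\{z:(\epsilon,z)\in\mathcal Z,\ \langle g,w_i(\epsilon,z)\rangle=b_i(\epsilon,z)\text{ for all }i\}.$$
Discard the points at which the equations are inconsistent, and partition the rest by the pattern of linear dependence among the $w_i$. On each of these finitely many pieces, orthonormalization gives the *normal form*
$$Lg=b,\qquad L=L(\epsilon,z):\mathcal H\to\mathbb R^r,\qquad LL^*=I.$$

"Near $(0,g)$" will mean for all $0<\epsilon<\delta$ and all $g'\in\mathcal H$ with $\|g'-g\|<\delta$, for some $\delta>0$. A property of $(\epsilon,g')$ is *stable at $g$* if it is true near $(0,g)$ or false near $(0,g)$. "Almost every $g$" refers to the law of $G$.

**Lemma 3.** *For every system, the property $\mathsf S(\epsilon,g')\ne\emptyset$ is stable at almost every $g$.*

*Proof.* It suffices to treat one piece in normal form. If $r=0$, the property depends only on $\epsilon$, and (D1) applies. Let $r\ge1$.

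The residual $\inf_z|Lg-b|$ is 1-Lipschitz in $g$. For fixed $g$ it is definable in $\epsilon$, so it has a limit in $[0,\infty]$ as $\epsilon\downarrow0$. If the limit is positive, there are no solutions near $(0,g)$.

Suppose that the limit is 0. Choose a definable $z(\epsilon)$ along which $Lg-b\to0$. Along this curve $L$ converges in norm to some $L_0$ with $L_0L_0^*=I$. Let $\mathcal V$ be the countable set of linear maps $V:\mathbb R^r\to\mathcal H$ whose columns are finite rational combinations of the $\phi_i$. If $V\in\mathcal V$ is close to $L_0^*$, the curve eventually lies in the definable set
$$\mathcal Z_V=\{(\epsilon,z):\|LV-I\|\le1/2\}.$$
So $g$ belongs to the closed set $E_V$ of points whose residual over $\mathcal Z_V$ tends to 0.

It remains to prove stability at almost every point of $E_V$, for a fixed injective $V$. The stable points form an open set. Any finite block of coordinates of $G$ has a density and is independent of the others. By Fubini's theorem, we may therefore fix $g_0$ and prove stability at $g_0+V\xi$ for Lebesgue-almost every $\xi$ in $A=\{\xi:g_0+V\xi\in E_V\}$.

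On $\mathcal Z_V$ put $\Xi=(LV)^{-1}(b-Lg_0)$. This map is definable, and for $u\in\mathcal H$,
$$L(g_0+V\xi+u)-b=LV\big[\xi-\Xi+(LV)^{-1}Lu\big].\tag{5}$$
Thus $A$ is the definable set on which $\rho_\epsilon(\xi)=\inf_z|\Xi(\epsilon,z)-\xi|$ tends to 0. The convergence is uniform on compact subsets of $A$, since $\rho_\epsilon$ is 1-Lipschitz.

For small $\epsilon$, choose $z(\epsilon,\xi)$ definably so that $|\Xi-\xi|\le\rho_\epsilon(\xi)+\epsilon$. Apply (D4) to $b$ and to the functions in (4) that describe $L$, all ev\-aluated at this choice. For almost every $\xi_0\in A$ we obtain a closed ball $B=B(\xi_0,\delta)\subset A$ on which $L$ and $\Xi$ are continuous in $\xi$ for all small $\epsilon$.

Take $\epsilon$ so small that $|\Xi-\xi|\le\delta/2$ on $B$, and take any $u\in\mathcal H$ with $\|u\|\le\delta/4$. Since $\|(LV)^{-1}L\|\le2$, the continuous map
$$\xi\mapsto\xi_0+\xi-\big[\Xi-(LV)^{-1}Lu\big](\epsilon,z(\epsilon,\xi))$$
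sends $B$ into itself. Brouwer's theorem gives a fixed point, at which $\Xi-(LV)^{-1}Lu=\xi_0$. By (5), the system has a solution for $g_0+V\xi_0+u$. So it is solvable near $(0,g_0+V\xi_0)$. ∎

Optimality is a statement about all competitors, so Lemma 3 does not apply to it directly. The next lemma reduces the competitors to a finite list. It uses the standard combination of stratification and Sard's theorem; compare Drusvyatskiy, Ioffe, and Lewis (2016).

**Lemma 4.** *Let $\mathsf S$ be a system and $\varphi$ a definable function on $\mathcal Z$. There is a system $\mathsf S'$ with additional unknowns, whose solutions project to solutions of $\mathsf S$, with the following properties.*

*(i) For every $(\epsilon,g)$, $\varphi$ takes finitely many values on $\mathsf S'(\epsilon,g)$.*

*(ii) For almost every $g$ and all $(\epsilon,g')$ near $(0,g)$, each local minimizer of $\varphi$ on $\mathsf S(\epsilon,g')$ is the projection of a point of $\mathsf S'(\epsilon,g')$.*

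*Proof.* Put $\mathsf S$ in normal form. Refine the pieces into cells on which $\varphi$, $b$ and the functions in (4) are analytic. Let $x$ denote coordinates on the fiber of a cell over $\epsilon$.

Introduce a matrix $J$ of new unknowns, with equations
$$\langle g,\partial w_i/\partial x_j\rangle=\partial b_i/\partial x_j+J_{ij}.$$
These say that $J=D_x(Lg-b)$. Let $\mathsf S'$ also require that $\nabla_x\varphi$ lie in the row space of $J$. Let $\mathsf S''$ require instead that $\operatorname{rank}J<r$. Both conditions are definable. The cells can be assembled into single systems by padding with zeros.

For fixed $(\epsilon,g)$, the points $x$ arising from $\mathsf S'$ in one cell form a finite union of connected analytic manifolds. A tangent vector $\dot x$ to one of these satisfies $J\dot x=0$, because $Lg-b$ vanishes on it. Hence $\nabla_x\varphi\cdot\dot x=0$. So $\varphi$ is constant on each manifold, which proves (i).

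By Lagrange's rule, each local minimizer lifts to $\mathsf S'$ or to $\mathsf S''$. Fix $\epsilon$, and cover the fiber by the open sets $\{\|LV-I\|<1/2\}$, $V\in\mathcal V$. For $g=g_0+V\xi$, (5) shows that a solution in such a set satisfies $\Xi(x)=\xi$ and $J=-LV\,D_x\Xi$. It lifts to $\mathsf S''$ only if $\xi$ is a critical value of $\Xi$.

The theorems of Sard and Fubini give $\mathsf S''(\epsilon,g)=\emptyset$ for almost every $g$. Apply this along a sequence $\epsilon\downarrow0$. By Lemma 3, $\mathsf S''$ is then empty near $(0,g)$ for almost every $g$, which proves (ii). ∎

Now let $\Psi$ be real-valued. Write $\psi(\epsilon,g)$ for its value at the selected solution when the data are $\mu+\epsilon g$, with $\psi=0$ if there is no feasible point.

**Proposition 5.** *There is a finite set $\mathcal Q\subset\mathbb Q$ such that, for almost every $g$, either $\psi=0$ near $(0,g)$, or there are $q\in\mathcal Q$ and a real $\beta\ne0$ with*
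$$\epsilon^{-q}\psi(\epsilon,g')\to\beta\quad\text{as }\epsilon\downarrow0\text{ and }g'\to g\text{ in }\mathcal H.$$

*Proof.* Feasibility is a system $\mathsf S_0$, with unknowns $(\theta,u)\in\mathcal D$ and equations $\epsilon g(\theta)=u-\mu(\theta)$. For $i=1,\dots,M$, obtain $\mathsf S_i$ by applying Lemma 4 to $\mathsf S_{i-1}$ and $\Phi_i$.

The functions $\Phi_1,\dots,\Phi_{i-1}$ are continuous and take finitely many values on each solution set of $\mathsf S_{i-1}$, so they are locally constant there. Any lift of the selected solution to $\mathsf S_{i-1}$ is therefore a local minimizer of $\Phi_i$. By induction, the selected solution lifts to $\mathsf S_M$ near $(0,g)$, for almost every $g$.

Let $\mathsf P(\epsilon,g)$ be the set of pairs $(\theta,u)$ arising from $\mathsf S_M(\epsilon,g)$. They are feasible. They are finite in number, because the coordinates of $\theta$ are among the $\Phi_i$. Order them lexicographically by $(\Phi_1,\dots,\Phi_M)$. Near $(0,g)$, the first is the selected solution, and the set is empty only if the problem is infeasible.

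Consider the following properties, for integers $1\le i\le N$ and rationals $t$ and $q$.

- The set $\mathsf P$ has at least $N$ points.
- There are $N$ points of $\mathsf P$ in strictly increasing order, and $\Psi<t\epsilon^q$ at the $i$th. We also include the versions with $=$ and $>$.

Each property is the solvability of a system made from $N$ copies of $\mathsf S_M$ and definable side conditions. There are countably many, so all are stable at almost every $g$.

Fix such a $g$. By (D1), $\mathsf P(\epsilon,g)$ has a constant size $N$ for small $\epsilon$. By stability, it has size $N$ near $(0,g)$. If $N=0$, then $\psi=0$ there. Otherwise let $\psi_i$ be the value of $\Psi$ at the $i$th point, so that $\psi=\psi_1$.

Every comparison of $\psi_i$ with $t\epsilon^q$ is now stable at $g$. By (D3), $\psi_i(\epsilon,g)$ is eventually zero or is asymptotic to $\beta_i\epsilon^{q_i}$ with $\beta_i\ne0$. In the first case, taking $t=0$ shows that $\psi_i=0$ near $(0,g)$. In the second, taking $t$ on either side of $\beta_i$ shows that $\epsilon^{-q_i}\psi_i(\epsilon,g')\to\beta_i$ jointly.

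It remains to confine $q_1$ to a finite set. Put $\mathsf S_M$ in normal form, and choose a definable curve $z(\epsilon)\in\mathsf S_M(\epsilon,g)$ above the selected solution. It eventually stays in one piece, and $L$ and $b=Lg$ converge along it. For any point $y$ of that piece and any $\rho>0$, let $\mathcal B(\epsilon;y,\rho)$ be the set of values of $\Psi$ at those points $(\epsilon,z)$ of the piece for which
$$\|L(\epsilon,z)-L(y)\|+|b(\epsilon,z)-b(y)|\le\rho.\tag{6}$$
This is a definable family of subsets of $\mathbb R$, and *it does not involve $g$*. By (D1), its boundary points are given by finitely many definable functions of $(\epsilon,y,\rho)$. By (D3), their exponents in $\epsilon$, over all pieces, form a finite set $\mathcal Q$.

Take $\rho$ small. Take $y$ so far along the curve that the rest of the curve satisfies (6). Any point satisfying (6) has $|Lg-b|\le\rho(1+\|g\|)$. It therefore solves the system for $g'=g+L^*(b-Lg)$, which is within $\rho(1+\|g\|)$ of $g$. Hence, for small $\epsilon$,
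$$\psi(\epsilon,g)\in\mathcal B(\epsilon;y,\rho)\subset\{0\}\cup\bigcup_i\beta_i\epsilon^{q_i}\,[1/2,\,2],$$
where the union is over the nonzero $\psi_i$. Intervals with different exponents are eventually disjoint. So the component of $\mathcal B$ containing $\psi(\epsilon,g)$ has endpoints of exact order $\epsilon^{q_1}$, and $q_1\in\mathcal Q$. ∎

*Proof of Theorem 2.* Apply Proposition 5 to each coordinate of $\Psi$. Let $2\gamma$ be the least exponent that occurs with positive probability in any coordinate. For almost every $g$ and every sequence $g_m\to g$ in $\mathcal H$, the vector $m^\gamma\psi(m^{-1/2},g_m)$ converges to a finite limit depending only on $g$. This limit is nonzero with positive probability. The extended continuous mapping theorem (van der Vaart 1998, Theorem 18.11) gives the result. If no exponent has positive probability, apply that theorem to the indicator of $\psi\ne0$. ∎

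## 4 THE OPTIMALITY GAP

The estimator (1) has a remainder term, so we must allow approximate minimizers. Let $F$ be continuous and definable on $\Theta$, with set of minimizers $\Theta^*$, and put $K=F-\min F$. Assume B1 with $k=1$ and $\mu=0$. Let $\theta_m$ be any random point that minimizes $F+m^{-1/2}G_m$ up to an error $\eta_m$. By Proposition 1, this includes the setting of Section 2, with $F=\sigma^2$.

Let $e_\theta\in\mathcal H$ represent evaluation at $\theta$, and define
$$\omega(t)=\max_{K(\theta)\le t}\ \min_{y\in\Theta^*}\|e_\theta-e_y\|.$$
This function is definable and decreases to 0 as $t\downarrow0$. By (D3), either $\omega(t)\sim\omega_0t^a$ with $\omega_0>0$ and a rational $a>0$, or $\omega$ vanishes near 0. In the second case we put $a=\infty$.

If $0<a'\le a$ and $a'<1$, comparison with the nearest $y\in\Theta^*$ gives $K(\theta_m)\le Cm^{-1/2}\|G_m\|K(\theta_m)^{a'}+\eta_m$. Hence
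$$K(\theta_m)\le C\big(m^{-1/2}\|G_m\|\big)^{1/(1-a')}+2\eta_m.\tag{7}$$

Our first result needs no uniqueness, so it applies to (1) under A1 and A2 alone.

**Corollary 6.** *Suppose that $\eta_m=O_P(1/m)$. Then either $K(\theta_m)=O_P(1/m)$, or there is a rational $\gamma\in(1/2,1)$ such that $m^\gamma K(\theta_m)$ converges in distribution to a finite limit that is not identically zero.*

*Proof.* Apply Proposition 5 with $\mathcal D=\Theta\times\mathbb R$, $\Phi_1=F(\theta)+u$ and $\Psi=K$. Put $\epsilon=m^{-1/2}$ and fix $0<\delta<1$. Add the optimality inequality for $\theta_m$ to that for a minimizer of $(1\pm\delta)K+\epsilon G_m$. This gives
$$\psi\Big(\frac\epsilon{1+\delta},G_m\Big)-\frac{\eta_m}\delta\le K(\theta_m)\le\psi\Big(\frac\epsilon{1-\delta},G_m\Big)+\frac{\eta_m}\delta.$$
If the first alternative of Theorem 2 holds, or if $\gamma\ge1$, the right side is $O_P(1/m)$. Otherwise, the two bounds multiplied by $m^\gamma$ converge in distribution to $(1\pm\delta)^{-2\gamma}\Lambda$. Let $\delta\downarrow0$. Finally, (7) forces $\gamma>1/2$. ∎

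When the noise cannot distinguish between minimizers, the exponent and the limit are explicit.

**Theorem 7.** *Suppose that every $g\in\mathcal H$ is constant on $\Theta^*$. Fix $\theta^*\in\Theta^*$, and let $s(\theta)$ be the standard deviation of $G(\theta)-G(\theta^*)$.*

*(i) For $a'>0$, a bound $s\le CK^{a'}$ holds on $\Theta$ if and only if $a'\le a$.*

*(ii) Suppose that $a<1$, and put*
$$\gamma=\frac1{2-2a},\qquad N(g)=\lim_{t\downarrow0}\,t^{-a}\max_{K(\theta)\le t}[g(\theta^*)-g(\theta)],\qquad\kappa=E\big[(aN(G))^{2\gamma}\big].$$
*Then $0<\kappa<\infty$. If $\|G_m\|^{2\gamma}$ is uniformly integrable and $E\eta_m=o(m^{-\gamma})$, then $m^\gamma K(\theta_m)$ is uniformly integrable and converges in distribution to $(aN(G))^{2\gamma}$. In particular, $EK(\theta_m)\sim\kappa m^{-\gamma}$.*

*Proof.* We have $s(\theta)\le C\|e_\theta-e_{\theta^*}\|\le C\omega(K(\theta))$, which gives one direction of (i). If $a<\infty$, choose $\theta(t)$ definably so as to attain $\omega(t)$. The bounded tame map $(e_{\theta(t)}-e_{\theta^*})/\omega(t)$ converges to a unit vector $v\in\mathcal H$. So $s(\theta(t))/\omega(t)$ tends to the positive standard deviation of $\langle G,v\rangle$. This gives the other direction.

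Let $\chi(t,g)$ be the maximum in the definition of $N$. It is nonnegative, definable in $t$, and Lipschitz in $g$ with constant $\omega(t)$. Hence $N(g)$ exists, and $t^{-a}\chi(t,g')\to N(g)$ as $(t,g')\to(0,g)$. Evaluating at $\theta(t)$ gives the lower bound in
$$-\omega_0\langle g,v\rangle\le N(g)\le\omega_0\|g\|.$$
Therefore $0<\kappa<\infty$.

Put $t_m=K(\theta_m)$. Approximate optimality gives, for every $t\ge0$,
$$t_m-m^{-1/2}\chi(t_m,G_m)\le t-m^{-1/2}\chi(t,G_m)+\eta_m.$$
Consider deterministic sequences with $G_m\to g$ and $m^\gamma\eta_m\to0$. By (7), $m^\gamma t_m$ is bounded. Take $t=um^{-\gamma}$ and use $\gamma(1-a)=1/2$. Every limit point of $m^\gamma t_m$ then minimizes $u-N(g)u^a$ over $u\ge0$. The unique minimizer is $(aN(g))^{2\gamma}$.

Now apply the extended continuous mapping theorem to the largest and smallest values of $K$ among the $\eta_m$-minimizers. This gives convergence in distribution, and (7) gives uniform integrability. ∎

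## 5 DIVIDING THE BUDGET

We return to the regenerative setting. A production step costs one unit, and a pilot step costs $\lambda>0$ units, including its share of the optimization. A budget $c$ leaves $c-\lambda m$ steps for an independent production run.

We judge $m$ by $E\sigma^2(\theta_m)/(c-\lambda m)$. This is the variance in the mixed normal approximation of Kim and Henderson (2007b, Theorem 5), and it is the exact mean squared error when the $X_i$ are i.i.d. With $e(m)=EK(\theta_m)$, an equivalent criterion is
$$\mathcal L_c(m)=\frac{c\,E\sigma^2(\theta_m)}{c-\lambda m}-\sigma_*^2=\frac{e(m)+\lambda\sigma_*^2m/c}{1-\lambda m/c}.\tag{8}$$
Let $m_c$ minimize (8) over the integers with $\log c\le m<c/\lambda$. The lower limit excludes a bounded pilot whose tie-breaking happens to select an optimum.

**Theorem 8.** *Assume A1, A2 and $\sigma_*^2>0$, and let $c\to\infty$.*

*(i) With $a'=\min(a,1/2)$, we have $m_c=O(c^{(2-2a')/(3-2a')})$. This exponent is less than $2/3$.*

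*(ii) If A3 holds and $a\le1/2$, then, with $\gamma$ and $\kappa$ as in Theorem 7,*
$$m_c\sim\Big(\frac{\gamma\kappa c}{\lambda\sigma_*^2}\Big)^{1/(1+\gamma)},\qquad\mathcal L_c(m_c)\sim\Big(1+\frac1\gamma\Big)\frac{\lambda\sigma_*^2m_c}c.\tag{9}$$

*(iii) If A3 holds and $a>1/2$, then $m_c=o(\sqrt c)$.*

*Thus, under A3, $m_c$ has exact order $\sqrt c$ if and only if $a=1/2$.*

*Proof.* By (8), every admissible $m$ satisfies
$$\lambda\sigma_*^2m_c/c\le\mathcal L_c(m).\tag{10}$$
For (i), Proposition 1 and (7) give $e(m)=O(m^{-\gamma'})$, where $\gamma'=1/(2-2a')$. Take $m=\lceil c^{1/(1+\gamma')}\rceil$ in (10).

For (ii), we have $\gamma\le1$, so Proposition 1 supplies the hypotheses of Theorem 7. Hence $e(m)\sim\kappa m^{-\gamma}$, uniformly over $m\ge\log c$. Let $\bar m$ be the first right-hand side in (9), and write $m=x\bar m$. The numerator of (8) is then
$$(1+o(1))\,\frac{\lambda\sigma_*^2\bar m}c\Big(x+\frac{x^{-\gamma}}\gamma\Big).$$
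The denominator is at most 1 and tends to 1 for bounded $x$. The function of $x$ has its unique minimum at 1 and diverges at $0$ and $\infty$. This proves (9).

For (iii), use (7) with an exponent in $(1/2,\min(a,3/4)]$. The fourth moment bound and $E\eta_m=o(1/m)$ give $e(m)=o(1/m)$. Take $m=\lceil\delta\sqrt c\rceil$ in (10), and let $\delta\downarrow0$. ∎

**Remark 2.** Suppose that $\sigma^2$ has a unique minimizer $\theta^*$, which is interior and has positive definite Hessian $H$. Suppose also that $\nabla G(\theta^*)$ has covariance $\Sigma\ne0$. Taylor expansion gives $a=1/2$ and $N(g)^2=2\nabla g(\theta^*)^TH^{-1}\nabla g(\theta^*)$. The conjecture then holds in the form
$$m_c\sim\sqrt{c\,\operatorname{tr}(H^{-1}\Sigma)/(2\lambda\sigma_*^2)}.$$

The quantities in (9) are unknown, but the rationality of $\gamma$ lets us recover it exactly. Put $n=\lceil c^{1/8}\rceil$. Fit $\theta^{(1)},\dots,\theta^{(n)}$ on independent runs of length $n$. From one further run of length $n^2$, compute
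$$\hat\sigma^2=\min_\Theta\sigma^2_{n^2},\qquad\hat e=\frac1n\sum_{i=1}^n\sigma^2_{n^2}(\theta^{(i)})-\hat\sigma^2.$$
Let $\hat\gamma$ be a fraction of least denominator within $(\log n)^{-1/2}$ of $-\log\hat e/\log n$, and put $\hat\kappa=n^{\hat\gamma}\hat e$. Substitute these estimates in (9) and round up to obtain $\hat m$. Use $\lceil\sqrt c\rceil$ if the result is undefined or inadmissible.

**Proposition 9.** *Under the assumptions of Theorem 8(ii), both $\hat m/m_c$ and $\mathcal L_c(\hat m)/\mathcal L_c(m_c)$ tend to 1 in probability. The preliminary work is $O(n^3)=o(m_c)$.*

*Proof.* Let $\bar K$ be the average of the $K(\theta^{(i)})$. By uniform integrability and the weak law, $n^\gamma\bar K\to\kappa$ in probability. Proposition 1 and the definition of $a$ give, uniformly in $\theta$,
$$\sigma^2_{n^2}(\theta)-\sigma^2_{n^2}(\theta^*)=K(\theta)+O_P(n^{-1})K(\theta)^a+O_P(n^{-2}).$$
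The minimum of this difference is $O_P(n^{-2\gamma})$. By Jensen's inequality, its average over the $\theta^{(i)}$ is $\bar K+O_P(n^{-1/2-\gamma})$. So $n^\gamma\hat e\to\kappa$ in probability, and $-\log\hat e/\log n=\gamma+O_P(1/\log n)$.

With probability tending to one, the rounding interval contains $\gamma$ and no other fraction of equal or smaller denominator. On that event $\hat\gamma=\gamma$. Thus $\hat\kappa\to\kappa$ and $\hat\sigma^2\to\sigma_*^2$ in probability, and the proof of Theorem 8(ii) gives both limits. ∎

## 6 EXAMPLES

We first show that every exponent allowed by Theorem 8(ii) occurs, and persists when the cost is perturbed.

Let the $\xi_i$ be independent standard normals, and let $X_i=(\xi_{i-1},\xi_i)$. This Markov chain is 1-dependent, so we take $T(k)=k$. Fix an even integer $n$ and an integer $j$ with $1\le j\le n/2$. Put
$$f(x)=x_2,\qquad h(x;\theta)=\theta^j(x_2-x_1)+\theta^nx_2,\qquad\Theta=[-1,1].$$
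These are martingale controls of the kind used by Kim and Henderson (2007b). Indeed, if $P$ is the transition operator, then $h=Pu-u$ for $u(x)=\theta^jx_1-\theta^nx_2$.

The first term of $h$ telescopes, so $\sigma^2(\theta)=(1+\theta^n)^2$. Assumptions A1–A3 hold, with $\Theta^*=\{0\}$ and $K(\theta)\sim2\theta^n$. Here $\bar B=0$, and the coefficient of $\theta^j$ in $I_{i+1}$ is
$$4\xi_i\xi_{i+1}-2\xi_{i-1}\xi_i-2\xi_{i-1}\xi_{i+1}.$$
This sequence has long-run variance 8. Hence $s(\theta)\sim\sqrt8|\theta|^j$ and $a=j/n$. The optimal pilot has exact order
$$c^{(2n-2j)/(3n-2j)},$$
and these exponents run through all rationals in $[1/2,2/3)$. For instance, $j=1$ and $n=4$ give $c^{3/5}$.

Now perturb $f$ slightly in $L^8$ of the stationary distribution. The excess variance becomes $2\beta\theta^n+\theta^{2n}$, where $\beta$ is the long-run covariance of the new cost with $x_2$. The number $\beta$, the minimal variance, and the long-run variance of the coefficient of $\theta^j$ all depend continuously on the cost. They remain positive, so the exponent is unchanged on an open set of costs.

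The telescoping term affects the noise in (1) without affecting $\sigma^2$. With independent cycles, a long optimal pilot cannot persist in this way.

**Proposition 10.** *Assume A1, A2 and $\sigma_*^2>0$, and suppose that the cycles are independent. Fix $\theta^*\in\Theta^*$ and $0<\delta<1$. For the cost $(1-\delta)f-\delta h(\cdot;\theta^*)$, the optimal pilot length is $O(\sqrt c)$.*

*Proof.* Put $D(\theta)=Z_1(\theta)-Z_1(\theta^*)$. The new centered cycle sum is $(1-\delta)Z_1(\theta^*)+D(\theta)$. By independence of the cycles, the new minimal variance is $(1-\delta)^2\sigma_*^2$, and the new excess variance is
$$K_\delta(\theta)=(1-\delta)K(\theta)+\delta\,ED(\theta)^2/E\tau_1.$$
Its minimizers satisfy $D=0$ a.s. The new $I_k$, and hence the new $G$, are therefore constant on them, and Theorem 7 applies. The formula for $I_k$ and Hölder's inequality give $s(\theta)\le C\|D(\theta)\|_{L^4}$.

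Choose $\theta(t)$ definably so as to maximize $s$ on $\{K_\delta\le t\}$. Cauchy's estimates show that $D$ is analytic as a map into $L^4$. By (D3), $D(\theta(t))$ is then an $L^4$-valued power series in some $t^{1/N}$. Either it vanishes, or its leading coefficient is nonzero in both $L^2$ and $L^4$. In either case, for small $t$,
$$s(\theta(t))\le C\|D(\theta(t))\|_{L^2}\le C\sqrt t.$$
So $a\ge1/2$ by Theorem 7(i), and Theorem 8(i) completes the proof. ∎

## 7 CONCLUSIONS

Under B1 and B2, degeneracy changes the rate and the limit law of sample-average approximation, but both still exist unless the quantity studied vanishes with probability tending to one. For analytic control variates satisfying A1–A3 with positive minimal variance, one exponent decides whether the square-root rule is right. When that exponent is at most $1/2$, the best pilot length is given by (9) and can be estimated at negligible cost.

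Several questions remain. When distinct controls tie for the minimum, we have Corollary 6 and an upper bound on the pilot length, but not the exact order of the expected gap. The budget results leave out the zero-variance case and finite-run corrections to the variance of the production run. They also assume that the pilot problem is solved globally, at a cost proportional to its length. Finally, batch means estimators have a bias that Proposition 1 does not cover, so their optimal pilot lengths need a separate analysis.
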